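\documentclass[reqno,12pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[english]{babel}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Product bounds for concentration functions]
{Product bounds for concentration functions in the Littlewood--Offord problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a weighted sum $\sum_{k=1}^n a_kX_k$ of independent
identically distributed random variables. Eliseeva, G\"otze and
Zaitsev bounded its concentration function in terms of the
logarithmic least common denominator of the coefficients. We show
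that, under the same assumptions, their bound may be multiplied by
the concentration function of $X_1$. If the least common denominator
is not too small, we obtain a stronger bound in terms of a
convolution power of the distribution of $X_1$. The constants are
absolute, and both bounds are attained in order on explicit examples.
The main tool is an inequality, valid under two non-degeneracy
conditions, whose right-hand side is the product of two concentration
functions, one for the coefficients and one for $X_1$. We also give a
version for isotropic systems of vector coefficients, with constants
depending on the dimension.
\end{abstract}

\keywords{concentration functions, the Littlewood--Offord problem,
least common denominator, Kesten's inequality}

\subjclass{Primary 60E15; secondary 60G50, 60E07}

\maketitle

\section{Introduction}

Throughout the paper, $X,X_1,X_2,\ldots$ are independent real random
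variables with the same distribution $F=\LL(X)$. For a non-zero
vector $a=(a_1,\ldots,a_n)\in\R^n$, we write $F_a$ for the
distribution of $S_a=\sum_{k=1}^na_kX_k$. The Littlewood--Offord
problem asks how the concentration function
$$
Q(F_a,\varepsilon)=\sup_{x\in\R}F_a\{[x,x+\varepsilon]\},
\quad\varepsilon\ge0,
$$
reflects the arithmetic of the numbers $a_k$. This function can be
small for two reasons: the coefficients may lack arithmetic
structure, or $F$ itself may be spread out. Our aim is to show that,
under mild conditions, the two gains multiply.

Put $\widetilde X=X_1-X_2$, $G=\LL(\widetilde X)$ and
$$
M(\tau)=\E\min\big\{\widetilde X^2/\tau^2,1\big\},\quad\tau>0.
$$
For a distribution $U$, its characteristic function is $\widehat U$
and its $m$-fold convolution is $U^{*m}$, with $U^{*0}$ the unit mass
at zero. The notation $A\ll B$ stands for $A\le cB$ with an absolute
constant $c$, and $A\asymp B$ for $A\ll B\ll A$. A subscript, as in
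$\ll_d$, lists the parameters on which $c$ may depend. The norm
$\|\cdot\|$ and the distance $\dist$ are Euclidean. We use freely the
facts that
\begin{equation}\label{elem}
Q(U*U',\varepsilon)\le Q(U,\varepsilon),\qquad
Q(U,\mu)\le(1+\mu/\varepsilon)\,Q(U,\varepsilon),
\quad\mu,\varepsilon>0.
\end{equation}

Rudelson and Vershynin \cite{RV08} measured the structure of $a$ by a
least common denominator, and Vershynin \cite{V} introduced a
logarithmic version of it. We use the form given by Eliseeva, G\"otze
and Zaitsev \cite{EGZ}. For $L>0$, let
$$
f_L(t)=\begin{cases}t/6,&0<t<eL,\\
L\sqrt{\log(t/L)},&t\ge eL.\end{cases}
$$
A unit vector $a$ has least common denominator at least $D>0$ if
\begin{equation}\label{lcd}
\dist(ta,\Z^n)\ge f_L(t)\quad\text{for }0<t\le D.
\end{equation}
In \cite{EGZ} this is required for $t\ge1/(2\max_k|a_k|)$ only. That
is the same condition, because $\dist(ta,\Z^n)=t$ for smaller $t$.
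The main result of \cite{EGZ} (Theorem~1 and its rescaled form,
Corollary~3) reads as follows.

\begin{proposition}\label{pEGZ}
Let $\|a\|=1$, let \eqref{lcd} hold, and let $L^2M(\tau)\ge1$. Then
\begin{equation}\label{egz}
Q\Big(F_a,\frac\tau D\Big)\ll\frac1{D\sqrt{M(\tau)}}\,.
\end{equation}
\end{proposition}

Later work went in two directions. In the first, the least common
denominator was adapted to vector coefficients by Rudelson and
Vershynin \cite{RV16}, and to non-identically distributed summands by
Livshyts, Tikhomirov and Vershynin \cite{LTV} and by Fernandez
\cite{Fe}. In \cite{LTV,Fe} the distributions of the summands enter
the definition of the denominator, so that the arithmetic hypothesis
concerns $a$ and $F$ jointly.

The second direction is a reduction to the infinitely divisible
distributions $H^\lambda$, $\lambda\ge0$, given by
\begin{equation}\label{H}
\widehat{H^\lambda}(s)=e^{-\lambda g(s)},\qquad
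g(s)=\frac12\sum_{k=1}^n\big(1-\cos(a_ks)\big).
\end{equation}
Here is the one-dimensional case of a result of Eliseeva and Zaitsev
\cite[Corollary~2]{EZ}.

\begin{proposition}\label{pEZ}
Let $\tau,\delta>0$ and $p(\tau)=\PP\{|\widetilde X|>\tau\}$. Then
\begin{equation}\label{ez}
Q(F_a,\tau\delta)\ll Q\big(H^{p(\tau)},\delta\big).
\end{equation}
\end{proposition}

G\"otze and Zaitsev \cite{GZ22} refined \eqref{ez} so as to use small
values of $\widetilde X$ too, and applied the refinement to least
common denominators in \cite{GZ24}.

These bounds take into account that $F$ is not degenerate, but they
stop improving when $F$ spreads further. For every $F$, the
right-hand side of \eqref{egz} is at least $1/D$, and those of
\eqref{ez} and of its refinement are at least $Q(H^1,0)$. For sums
without weights the same defect is present in Ess\'een's inequality
\cite{Es}
\begin{equation}\label{essM}
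Q(F^{*j},\tau)\ll\big(jM(\tau)\big)^{-1/2},
\end{equation}
and there it was removed by Kesten \cite{K}. We need the following
case of his theorem.

\begin{proposition}\label{pK}
If $U$ is a distribution on $\R$, $\tau>0$ and $Q(U,\tau)\le1/2$,
then
\begin{equation}\label{kesten}
Q(U^{*j},\tau)\ll j^{-1/2}\,Q(U,\tau),\quad j=1,2,\ldots
\end{equation}
\end{proposition}

Further inequalities of this kind are due to Miroshnikov and Rogozin
\cite{MR} and, in a sharp form, to Ju\v skevi\v cius \cite{J}. They
make no use of arithmetic, and for a fixed $F$ with an atom they
cannot bound $Q(F_a,\varepsilon)$ by a quantity of smaller order than
$n^{-1/2}$.
\medskip

Our main result combines the two kinds of estimate.

\begin{theorem}\label{t1}
Let $\|a\|=1$, let \eqref{lcd} hold, and let $L^2M(\tau)\ge1$. Then
\begin{equation}\label{main1}
Q\Big(F_a,\frac\tau D\Big)\ll\frac{Q(F,\tau)}{D\sqrt{M(\tau)}}\,.
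\end{equation}
If, in addition, $D\ge eL$, then, with $m=\lfloor L^2\rfloor$,
\begin{equation}\label{main2}
Q\Big(F_a,\frac\tau D\Big)\ll\frac LD\,Q(G^{*m},\tau)
\le\frac LD\,Q(F^{*m},\tau).
\end{equation}
\end{theorem}

Inequality \eqref{main1} has exactly the hypotheses of
Proposition~\ref{pEGZ} and gains the factor $Q(F,\tau)$, which can be
arbitrarily small. Nothing is assumed about the moments of $F$ or the
arithmetic of its support. Inequality \eqref{main2} turns any bound
for the unweighted sum $X_1+\cdots+X_m$ into a bound for $S_a$.
Inserting \eqref{essM} into it gives \eqref{egz}, and inserting
\eqref{kesten} gives the additional factor in \eqref{main1}. It gives
more whenever $Q(F^{*m},\tau)$ decays faster than $m^{-1/2}$, as in
the second example below.

We derive \eqref{main2} from an inequality with no arithmetic
hypothesis. Let
$$
N(\delta)=\sum_{k=1}^n\min\big\{a_k^2/\delta^2,\,1/4\big\},
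\quad\delta>0.
$$

\begin{theorem}\label{t2}
Let $a\in\R^n$, $a\ne0$, and $\tau,\delta>0$. Let the number
$\lambda$ and the integer $m$ satisfy
$$
0<\lambda\le M(\tau),\qquad 0\le m\le N(\delta),\qquad
m\lambda\le2/7.
$$
Then
\begin{equation}\label{prod}
Q(F_a,\tau\delta)\ll Q(H^\lambda,\delta)\,Q(G^{*m},\tau).
\end{equation}
\end{theorem}

Since $M(\tau)\ge p(\tau)$, the case $m=0$, $\lambda=M(\tau)$ already
contains Proposition~\ref{pEZ}. For $m\ge1$, any estimate of
$Q(H^\lambda,\delta)$, for instance those obtained from Arak's
inequalities in \cite{GZ24}, passes to $F_a$ with the additional
factor $Q(G^{*m},\tau)$. We record what this means for the largest
atom.

\begin{corollary}\label{c1}
Let $Q(F,0)\le1/2$ and $a\ne0$. Then
\begin{equation}\label{atom}
Q(F_a,0)\ll Q(F,0)\,Q(H^{2/7},0).
\end{equation}
If, moreover, $0<a_1<\cdots<a_n$, then
\begin{equation}\label{ss}
Q(F_a,0)\ll Q(F,0)\,n^{-3/2}.
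\end{equation}
\end{corollary}

For random signs, \eqref{ss} is the theorem of S\'ark\"ozy and
Szemer\'edi \cite{SS}, which we use in the proof. By \eqref{ss}, a
linear equation with $n$ distinct positive coefficients has
$\ll\ell^{\,n-1}n^{-3/2}$ solutions with all unknowns in any given
set of $\ell\ge2$ real numbers. By Chebyshev's inequality, this order
is attained for $a_k=k$, the set $\{1,\ldots,\ell\}$ and a suitable
right-hand side.
\medskip

For vector coefficients $a_k\in\R^d$ the new factor appears to the
power $d$. In $\R^d$ we put
$Q(U,\varepsilon)=\sup_xU\{x+[0,\varepsilon]^d\}$, and we write
$t\cdot a=(\langle t,a_1\rangle,\ldots,\langle t,a_n\rangle)$ for
$t\in\R^d$.

\begin{theorem}\label{t3}
Let $a_1,\ldots,a_n\in\R^d$ satisfy $\|t\cdot a\|=\|t\|$ for all
$t\in\R^d$. Let $L>0$, $D\ge eL$, $L^2M(\tau)\ge d$, and assume that
\begin{equation}\label{lcdd}
\dist(t\cdot a,\Z^n)\ge L\sqrt{\log(\|t\|/L)}\quad
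\text{for }eL\le\|t\|\le D.
\end{equation}
Then, with $m=\lfloor L^2/(30d^3)\rfloor$,
\begin{equation}\label{multi}
Q\Big(F_a,\frac\tau D\Big)\ll_d
\Big(\frac LD\,Q(G^{*m},\tau)\Big)^d.
\end{equation}
\end{theorem}

If $L^2\ge30d^3$ and $Q(F,\tau)\le1/2$, the right-hand side is
$\ll_d(Q(F,\tau)/D)^d$ by \eqref{kesten}. For such coefficients and
fixed $d$, Theorem~7.5 of \cite{RV16} gives the order $(L/D)^d$. That
theorem also allows non-isotropic systems and controls the dependence
on $d$. Theorem~\ref{t3} does not improve on it in these two
respects.
\medskip

We now test Theorem~\ref{t1} on two examples. In both,
$\tau=1$, $M(1)\ge1/2$ and $L^2\ge2$, so that the right-hand side of
\eqref{egz} has order $1/D$.

First let $X$ be uniformly distributed on $\{1,\ldots,\ell\}$,
$\ell\ge2$. Then $Q(F,1)=2/\ell$. If $\|a\|=1$, Chebyshev's
inequality gives $Q(F_a,2\ell)\ge1/2$. By \eqref{elem} and
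\eqref{main1},
$$
Q(F_a,1/D)\asymp\frac1{\ell D}
$$
for \emph{every} unit vector satisfying \eqref{lcd} with $D\ge1$. For
uniform distributions on intervals of integers, small ball estimates
that profit from the length of the interval were obtained by
Karingula and Lovett \cite{KL}, with another notion of least common
denominator and by using the explicit characteristic function.

Next let $0<\alpha<2$, and let $\PP\{X=j\}$ be proportional to
$|j|^{-1-\alpha}$, $j\in\Z\setminus\{0\}$. Then
$|\widehat F(t)|\le\exp(-c(\alpha)|t|^\alpha)$ for $|t|\le1$, so that
$Q(G^{*m},1)\ll_\alpha m^{-1/\alpha}$ for all $m\ge1$ by \eqref{E1}
below. For $D\ge eL$ and unit vectors satisfying \eqref{lcd},
inequality \eqref{main2} yields
\begin{equation}\label{stable}
Q(F_a,1/D)\ll_\alpha\frac{L^{1-2/\alpha}}D\,.
\end{equation}

This order is attained for all $L\ge\sqrt2$ and $D\ge eL$. To see
this, take $J\ge1$ with $e^{J+1}L\ge D$. For $j=1,\ldots,J$, give $a$
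a block of $\lceil4e^2jL^2\rceil\le31jL^2$ coordinates equal to
$1/(2e^{j+1}L)$. The squares of all these coordinates sum to at most
$31(4e^2)^{-1}\sum_{j\ge1}je^{-2j}<1$, and we add one more coordinate
to make $\|a\|=1$. Given $0<t\le D$, take the least $j\ge1$ with
$t\le e^{j+1}L$. The $j$-th block alone shows that
$$
\dist(ta,\Z^n)^2\ge je^{-2j}t^2\ge f_L^2(t).
$$
The last step is clear for $t<eL$. Otherwise it holds because
$t/L\ge e^j$ and $x^{-2}\log x$ decreases for $x\ge e$. Thus
\eqref{lcd} is satisfied. Moreover,
$\sum_k|a_k|^\alpha\ll_\alpha L^{2-\alpha}$. As $X$ is symmetric,
truncation and Chebyshev's inequality give
$$
\PP\{|S_a|>R\}\le\sum_k\E\min\{a_k^2X^2/R^2,1\}
\ll_\alpha R^{-\alpha}L^{2-\alpha}.
$$
Hence $Q(F_a,2R)\ge1/2$ for some $R$ with
$1\le R\ll_\alpha L^{2/\alpha-1}$, and \eqref{elem} gives the reverse
of \eqref{stable}.

This example shows that $\lfloor L^2\rfloor$ in \eqref{main2} cannot
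be replaced by any $m(L)$ with $m(L)/L^2\to\infty$. It also shows
that \eqref{main2} needs some lower bound on $D$. Indeed, for $n=1$
and $D=1/2$, condition \eqref{lcd} holds with every $L$, whereas
$L^{1-2/\alpha}\to0$ as $L\to\infty$.

\section{Proofs}

Until the end of the proof of Lemma~\ref{l3} we allow $a_k\in\R^d$.
The product $a_ks$ in \eqref{H} is then the scalar product, and the
implied constants may depend on $d$. For Theorems~\ref{t1}
and~\ref{t2} only $d=1$ is needed.

For a distribution $U$ on $\R^d$ and $\varepsilon>0$, Ess\'een's
inequality \cite{Es} states that
\begin{equation}\label{E1}
Q(U,\varepsilon)\ll\varepsilon^d\int_{\|t\|\le1/\varepsilon}
|\widehat U(t)|\,dt.
\end{equation}
If $\widehat U\ge0$ on $\R^d$, then also
\begin{equation}\label{E2}
\varepsilon^d\int_{\|t\|\le1/\varepsilon}\widehat U(t)\,dt
\ll Q(U,\varepsilon)
\end{equation}
(see \cite[Chapter~II, Lemma~1.5]{AZ} for $d=1$ and
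\cite[(4)--(6)]{GZ22} for general $d$). The second inequality in
\eqref{elem} holds in $\R^d$ with the factor
$(1+\mu/\varepsilon)^d$. Next, if $U'$ is concentrated on $[-R,R]^d$,
then
\begin{equation}\label{two}
Q(U*U',\varepsilon)\le Q(U,2R+\varepsilon)\,Q(U',\varepsilon).
\end{equation}
Indeed, the sum can fall into a given cube of side $\varepsilon$ only
if the first summand lies in the concentric cube of side
$2R+\varepsilon$, and we condition on that summand.

The function $g$ is even and non-negative, and
\begin{equation}\label{g}
g(js)\le j^2g(s)\quad(j\in\Z),\qquad
g(s+s')+g(s-s')\le2g(s)+2g(s').
\end{equation}
These inequalities follow from $|\sin jx|\le|j\sin x|$ and
$(1-\cos x)(1-\cos y)\ge0$, respectively. Since
$\widehat G=|\widehat F|^2$ and $x\le\exp(-(1-x^2)/2)$, we also have
\begin{equation}\label{basic}
|\widehat F_a(t)|\le\exp\Big(-\int g(xt)\,G\{dx\}\Big).
\end{equation}

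The plan is to split the right-hand side of \eqref{basic} into two
factors. The first is the characteristic function of a distribution
$W$, which supplies $Q(H^\lambda,\cdot)$ at a coarse scale. On each
of its level sets, the second is majorized by a multiple of the
characteristic function of a bounded product $YZ$, which supplies
$Q(G^{*m},\tau)$ at the fine scale. Inequality \eqref{two} then
multiplies the two gains.

Several ingredients are borrowed. The combination of \eqref{E1},
\eqref{E2} and \eqref{basic} comes from \cite{EGZ,EZ}, and
Lemma~\ref{l1} is a variant of Proposition~\ref{pEZ}. Level sets go
back to Hal\'asz \cite{Ha}, and triangular weights were used
extensively by Arak (see \cite{AZ}). The convexity argument in
Lemma~\ref{l2} is familiar for Gaussian sums over lattices, and its
conclusion is a correlation inequality of Ginibre's type \cite{Gi}.
The use of the H\"older and Brascamp--Lieb inequalities follows Ball
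\cite{B} and Rudelson and Vershynin \cite{RV15}.

Below, $Y$ is a random vector with distribution $H^\lambda$.

\begin{lemma}\label{l1}
Let $\rho,\lambda>0$, and let $V$ be a finite measure on $\R$ with
$\int\min\{x^2/\rho^2,1\}\,V\{dx\}\ge\lambda$. If a distribution $W$
satisfies
$$
|\widehat W(t)|\le\exp\Big(-\int g(xt)\,V\{dx\}\Big),\quad t\in\R^d,
$$
then $Q(W,\rho r)\ll Q(H^\lambda,r)$ for all $r>0$.
\end{lemma}

\emph{Proof.} For $x\ne0$, put
$j(x)=\max\{1,\lfloor\rho/|x|\rfloor\}$ and $z(x)=j(x)|x|$. Then
$z(x)\ge\rho/2$ and, by \eqref{g},
$$
g(xt)\ge j(x)^{-2}g(z(x)t)\ge\min\{x^2/\rho^2,1\}\,g(z(x)t).
$$
Let $\zeta=z(\xi)$, where $\xi$ is independent of $Y$ and has
distribution proportional to $\min\{x^2/\rho^2,1\}\,V\{dx\}$. By
Jensen's inequality,
$$
|\widehat W(t)|\le e^{-\lambda\E g(\zeta t)}
\le\E e^{-\lambda g(\zeta t)}.
$$
The right-hand side is the characteristic function of $\zeta Y$.
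Hence \eqref{E1}, \eqref{E2} and $\zeta\ge\rho/2$ give
$$
Q(W,\rho r)\ll Q(\LL(\zeta Y),\rho r)\le Q(H^\lambda,2r)
\ll Q(H^\lambda,r).\quad\square
$$

In particular, by \eqref{basic},
\begin{equation}\label{zero}
Q(F_a,\tau\delta)\ll Q(H^\lambda,\delta)\quad
\text{if }0<\lambda\le M(\tau).
\end{equation}

Put $\Delta(y)=\prod_{i=1}^d\max\{1-|y_i|,0\}$ and
$A(r)=\E\Delta(Y/r)$, $r>0$. The function $A$ is positive, continuous
and non-decreasing, and $A(r)\to1$ as $r\to\infty$. Let $Y_r$ have
the distribution $A(r)^{-1}\Delta(y/r)\,H^\lambda\{dy\}$, which is
concentrated on $[-r,r]^d$.

\begin{lemma}\label{l2}
For all $r>0$ and $s\in\R^d$,
$$
A(r)\asymp Q(H^\lambda,r),\qquad
\E\cos\langle s,Y_r\rangle\ge e^{-\lambda g(s)}.
$$
\end{lemma}

\emph{Proof.} The function $\Delta(y/r)$ is the characteristic
function of the symmetric probability density
$k_r(x)=\prod_i(1-\cos rx_i)/(\pi rx_i^2)$, and $k_r(x)\gg r^d$ for
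$\|x\|\le1/r$. By \eqref{E1},
$$
A(r)=\int e^{-\lambda g(x)}k_r(x)\,dx\gg Q(H^\lambda,r).
$$
In the other direction, $A(r)\le Q(H^\lambda,2r)$. Finally, by the
convexity of the exponential and \eqref{g},
\begin{align*}
A(r)\,\E\cos\langle s,Y_r\rangle
&=\int\frac{e^{-\lambda g(s+x)}+e^{-\lambda g(s-x)}}2\,k_r(x)\,dx\\
&\ge\int e^{-\lambda g(s)-\lambda g(x)}k_r(x)\,dx
=A(r)\,e^{-\lambda g(s)}.\quad\square
\end{align*}

\begin{lemma}\label{l3}
Let $m\ge1$ be an integer, $0<m\lambda\le2/7$ and
$q=Q(G^{*m},\tau)\le1/2$. Then there are a number $\rho\ge\tau/16$, a
distribution $W$ on $\R^d$ with $\widehat W\ge0$, a continuous
function $u\ge0$ on $\R^d$ and a real random variable $Z$ with
non-negative characteristic function such that, for all $t\in\R^d$
and $r>0$,
\begin{gather}
|\widehat F_a(t)|\le\widehat W(t)\,e^{-u(t)},\qquad
Q(W,\rho r)\ll Q(H^\lambda,r),\label{s1}\\
|Z|\le64\rho,\qquad Q(\LL(Z),\tau)\le2q,\qquad
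\E g(Zt)\le\tfrac85\,m\,u(t).\label{s2}
\end{gather}
\end{lemma}

\emph{Proof.} Put $p=1-\lambda$. Then $p\ge p^m\ge1-m\lambda\ge5/7$.
Since $q\le1/2$, it follows that $\PP\{\widetilde X=0\}<p$. By
continuity, there is $b>0$ such that $w(x)=\exp(-x^2/b^2)$ satisfies
$\int w\,dG=p$. Define
$$
\rho=\frac b4,\qquad V\{dx\}=\Big(1-\frac{15}{16}\,w(x)\Big)G\{dx\},
\qquad u(t)=\frac{15}{16}\int g(xt)\,w(x)\,G\{dx\}.
$$
Let $W$ be the compound Poisson distribution with
$\widehat W(t)=\exp(-\int g(xt)\,V\{dx\})$. The first inequality in
\eqref{s1} is then \eqref{basic}. Moreover,
$$
\Big(1-\frac{15}{16}\,w(x)\Big)\min\{x^2/\rho^2,1\}\ge1-w(x).
$$
This is obvious for $|x|\ge\rho$, while for $|x|<\rho$ the left-hand
side is at least $x^2/(16\rho^2)=x^2/b^2$. As
$\int(1-w)\,dG=\lambda$, Lemma~\ref{l1} gives the second inequality
in \eqref{s1}.

Let $G_0\{dx\}=p^{-1}w(x)\,G\{dx\}$ and $U=G_0^{*m}$. These
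distributions are symmetric, and $U\le p^{-m}G^{*m}\le\frac75G^{*m}$
as measures. The inequality $ye^{-y}\le1-e^{-y}$ shows that
\begin{equation}\label{var}
\int z^2\,U\{dz\}=\frac mp\int x^2w(x)\,G\{dx\}
\le\frac{m\lambda b^2}p\le\frac25\,b^2.
\end{equation}
Therefore $U\{[-2b,2b]\}\ge9/10$ and $G^{*m}\{[-2b,2b]\}\ge9/14>q$.
Hence $\tau<4b=16\rho$.

Let the distribution of $Z$ be proportional to
$\max\{1-|z|/(16b),0\}\,U\{dz\}$, so that $|Z|\le16b=64\rho$. By
\eqref{var}, this measure has total mass at least $15/16$. Thus
$\LL(Z)\le\frac{16}{15}U\le2G^{*m}$, and $Q(\LL(Z),\tau)\le2q$.

Multiplying a measure by the characteristic function of a symmetric
density convolves its Fourier transform with that density. Both
weights used above are such characteristic functions. Since
$\widehat G\ge0$, the characteristic functions of $G_0$, $U$ and $Z$
are non-negative.

Finally, \eqref{g} implies
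$\E g((\xi+\xi')t)\le\E g(\xi t)+\E g(\xi't)$ for independent
symmetric real random variables $\xi,\xi'$. Consequently,
$$
\E g(Zt)\le\frac{16}{15}\,m\int g(xt)\,G_0\{dx\}
=\Big(\frac{16}{15}\Big)^2\frac mp\,u(t)\le\frac85\,m\,u(t).
\quad\square
$$

Let $\varphi$ denote the characteristic function of $Z$, so that
$0\le\varphi\le1$. Take $Z$ independent of $Y_r$. Lemma~\ref{l2},
Jensen's inequality and \eqref{s2} give, for every $r>0$,
\begin{equation}\label{key}
\E\varphi(\langle t,Y_r\rangle)=\E\cos\langle Zt,Y_r\rangle
\ge\E e^{-\lambda g(Zt)}\ge\exp\big(-\tfrac85\,m\lambda\,u(t)\big).
\end{equation}

The last lemma will handle the points where $u$ is very large.

\begin{lemma}\label{l4}
Let $m\ge1$ be an integer, $q=Q(G^{*m},\tau)\le1/2$, $\delta>0$ and
$\varepsilon=\tau\delta$. For real $b\ne0$ and $\nu\ge2m$,
\begin{equation}\label{one}
\varepsilon\int_{|t|\le1/\varepsilon}|\widehat F(bt)|^\nu\,dt
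\ll\Big(1+\frac\delta{|b|}\Big)\,q\,\sqrt{\frac m\nu}\,.
\end{equation}
If $d=1$ and $N(\delta)\ge m$, then
\begin{equation}\label{half}
Q(F_a,\varepsilon)\ll
\varepsilon\int_{|t|\le1/\varepsilon}|\widehat F_a(t)|^{1/2}\,dt
\ll q\,\sqrt{\frac m{N(\delta)}}\,.
\end{equation}
\end{lemma}

\emph{Proof.} Put $j=\lfloor\nu/(2m)\rfloor\ge\nu/(4m)$. Then
$|\widehat F(bt)|^\nu\le\widehat G(bt)^{mj}$. By \eqref{E2} and
\eqref{elem}, the left-hand side of \eqref{one} is
$$
\ll Q(G^{*mj},\varepsilon/|b|)\le(1+\delta/|b|)\,Q(G^{*mj},\tau).
$$
Now \eqref{one} follows from Proposition~\ref{pK} with $U=G^{*m}$.

The first inequality in \eqref{half} follows from \eqref{E1}. For the
second, discard the zero coefficients and put $N=N(\delta)$,
$\beta_k=\min\{a_k^2/\delta^2,1/4\}$ and $\nu_k=N/(2\beta_k)\ge2m$.
The numbers $\beta_k/N$ sum to one, so H\"older's inequality gives
$$
\varepsilon\int_{|t|\le1/\varepsilon}|\widehat F_a(t)|^{1/2}\,dt
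\le\prod_k\Big(\varepsilon\int_{|t|\le1/\varepsilon}
|\widehat F(a_kt)|^{\nu_k}\,dt\Big)^{\beta_k/N}.
$$
Since $(1+\delta/|a_k|)\sqrt{\beta_k}\le3/2$, each expression in
parentheses is $\ll q\sqrt{m/N}$ by \eqref{one}. $\square$
\medskip

\emph{Proof of Theorem\/ $\ref{t2}$.} Put $q=Q(G^{*m},\tau)$ and
$\varepsilon=\tau\delta$. If $q>1/2$, in particular if $m=0$, the
assertion follows from \eqref{zero}. Assume that $q\le1/2$, apply
Lemma~\ref{l3}, and put $v(t)=\exp(-\frac{16}{35}u(t))\in(0,1]$. By
\eqref{s1}, \eqref{key} and $m\lambda\le2/7$,
\begin{equation}\label{v}
|\widehat F_a(t)|\le\widehat W(t)\,v(t)^{35/16},\qquad
\E\varphi(tY_r)\ge v(t)\quad\text{for all }r>0.
\end{equation}
Put $h=A(2\delta)$. Then $h\asymp Q(H^\lambda,\delta)$ by
Lemma~\ref{l2}, and $\PP\{|Y|\le\delta\}\le2h$. In view of
\eqref{E1}, it suffices to prove that
\begin{equation}\label{goal}
\varepsilon\int_{|t|\le1/\varepsilon}|\widehat F_a(t)|\,dt\ll hq.
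\end{equation}
We divide the domain of integration into the sets
\begin{equation}\label{T}
T_j=\big\{t:\|t\|\le1/\varepsilon,\ 2^{-j-1}<v(t)\le2^{-j}\big\},
\quad j=0,1,\ldots
\end{equation}

First let $2^{j+3}h<1$. Choose $r=r_j>2\delta$ with $A(r)=2^{j+3}h$.
Then
\begin{equation}\label{bad}
\PP\{|Y_r|\le\delta\}\le\frac{\PP\{|Y|\le\delta\}}{A(r)}\le2^{-j-2}.
\end{equation}
Let $U_j$ be the conditional distribution of $Y_rZ$ given
$|Y_r|>\delta$. Since $0\le\varphi\le1$, we have
$$
\widehat U_j(t)\ge\E\varphi(tY_r)\mathbf 1\{|Y_r|>\delta\}
\ge\max\{v(t)-2^{-j-2},0\}
$$
by \eqref{v} and \eqref{bad}. Thus $\widehat U_j\ge0$ everywhere, and
$\widehat U_j\ge2^{-j-2}$ on $T_j$. Conditioning on $Y_r$ and using
\eqref{s2}, we find that
$$
Q(U_j,\varepsilon)\le\sup_{|y|>\delta}Q(\LL(Z),\varepsilon/|y|)\le2q.
$$
Furthermore, $U_j$ is concentrated on $[-64\rho r,64\rho r]$, and
$\varepsilon\le16\rho r$. By \eqref{two}, \eqref{s1} and
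Lemma~\ref{l2},
$$
Q(W*U_j,\varepsilon)\le2q\,Q(W,144\rho r)\ll q\,Q(H^\lambda,r)
\ll2^jhq.
$$
Together with \eqref{v} and \eqref{E2}, this gives
\begin{equation}\label{level}
\varepsilon\int_{T_j}|\widehat F_a(t)|\,dt
\le2^{-35j/16}\,2^{j+2}\,\varepsilon\int_{|t|\le1/\varepsilon}
\widehat W(t)\,\widehat U_j(t)\,dt\ll2^{-3j/16}\,hq.
\end{equation}
The sum of these contributions is $\ll hq$.

On the union of the remaining sets $T_j$ we have $v\le8h$. Since
$|\widehat F_a|\le v^2$, it follows that
$|\widehat F_a|\le8h\,|\widehat F_a|^{1/2}$ there. By \eqref{half},
this union also contributes $\ll hq$, and \eqref{goal} is proved.
$\square$
\medskip

\emph{Proof of Theorem\/ $\ref{t1}$.} Note that $L\ge1$, because
$M(\tau)\le1$. By \eqref{lcd},
\begin{equation}\label{N}
N(1/D)\ge\dist(Da,\Z^n)^2\ge f_L^2(D).
\end{equation}
As in \cite{EGZ}, we use the bound
\begin{equation}\label{dist}
g(2\pi t)=\sum_{k=1}^n\sin^2(\pi a_kt)\ge4\dist(ta,\Z^n)^2.
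\end{equation}

Let $D\ge eL$, $m=\lfloor L^2\rfloor$ and $\lambda=2/(7L^2)$. Then
$\lambda\le M(\tau)$, $m\lambda\le2/7$ and, by \eqref{N},
$m\le N(1/D)$. From \eqref{elem}, \eqref{E1} with
$\varepsilon=1/(2\pi D)$, \eqref{dist} and \eqref{lcd} we get
\begin{equation}\label{HL}
Q\Big(H^\lambda,\frac1D\Big)\ll\frac1D\int_0^De^{-\lambda g(2\pi t)}dt
\le\frac1D\Big(eL+\int_{eL}^\infty\Big(\frac Lt\Big)^{8/7}dt\Big)
\ll\frac LD\,.
\end{equation}
Theorem~\ref{t2} with $\delta=1/D$ now gives the first inequality in
\eqref{main2}. The second follows from \eqref{elem}.

We turn to \eqref{main1}. If $Q(F,\tau)>1/2$, it is
Proposition~\ref{pEGZ}. So let $Q(F,\tau)\le1/2$, and recall that
$Q(G,\tau)\le Q(F,\tau)$. As $M(\tau)\le1$, it is enough to show that
\begin{equation}\label{enough}
Q(F_a,\tau/D)\ll Q(F,\tau)/D.
\end{equation}
For $D\ge eL$, this follows from \eqref{main2} and \eqref{kesten},
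since $\lfloor L^2\rfloor\ge L^2/2$. For $6\le D<eL$, we have
$N(1/D)\ge D^2/36\ge1$ by \eqref{N}, and we apply \eqref{half} with
$m=1$ and $\delta=1/D$. For $D<6$, we have
$Q(F_a,\tau/D)\le7D^{-1}Q(F_a,\tau)$, and it remains to check that
$Q(F_a,\tau)\ll Q(F,\tau)$. If $|a_k|>1/2$ for some $k$, this follows
from \eqref{elem}. Otherwise $N(1)=1$, and it follows from
\eqref{half} with $m=\delta=1$. $\square$
\medskip

\emph{Proof of Corollary\/ $\ref{c1}$.} If $a$ has at most three
non-zero coordinates, then $Q(H^{2/7},0)\ge e^{-3/7}$, and
\eqref{atom} follows from $Q(F_a,0)\le Q(F,0)$. Otherwise
$N(\delta)\ge1$ for small $\delta$. Also,
$M(\tau)\to\PP\{\widetilde X\ne0\}\ge1/2$ as $\tau\to0$. We apply
Theorem~\ref{t2} with $m=1$, $\lambda=2/7$ and let $\tau,\delta\to0$.
Concentration functions are right-continuous, so we obtain
\eqref{atom}.

The distribution $H^{2/7}$ is that of $\sum_ka_k\xi_k$, where the
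$\xi_k$ are independent and each is the difference of two independent
Poisson variables with mean $1/14$. Outside an event of probability
$\ll e^{-cn}$, at least $cn$ of the numbers $|\xi_k|$ equal one, where
$c>0$ is absolute. Given all the $|\xi_k|$, the signs of the non-zero
$\xi_k$ are independent and symmetric. By \cite{SS}, a sum of $j$
distinct positive numbers with independent symmetric signs takes any
given value with probability $\ll j^{-3/2}$. Hence
$Q(H^{2/7},0)\ll n^{-3/2}$, which proves \eqref{ss}. $\square$
\medskip

\emph{Proof of Theorem\/ $\ref{t3}$.} In this proof the constants
depend on $d$. Put $\lambda=d/L^2\le M(\tau)$, $\delta=1/D$,
$\varepsilon=\tau\delta$ and $q=Q(G^{*m},\tau)$. Inequality
\eqref{dist} holds with $t\cdot a$ in place of $ta$. As in
\eqref{HL}, condition \eqref{lcdd} gives
\begin{equation}\label{HLd}
Q(H^\lambda,\delta)\ll\delta^d\Big(L^d+\int_{\|t\|\ge eL}
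(L/\|t\|)^{4d}\,dt\Big)\ll(L\delta)^d.
\end{equation}
If $q>1/2$, the assertion follows from \eqref{zero}. Assume that
$q\le1/2$, so that $m\ge1$. Since $m\lambda\le1/(30d^2)$,
Lemma~\ref{l3} applies. Put $v(t)=\exp(-u(t)/(3d))$. By \eqref{s1}
and \eqref{key},
\begin{equation}\label{vd}
|\widehat F_a(t)|\le\widehat W(t)\,v(t)^{3d},\qquad
\big(\E\varphi(\langle t,Y_r\rangle)\big)^d\ge v(t).
\end{equation}
Define $T_j$ by \eqref{T} with this function $v$.

Let $\delta\le r\le1/L$. We have
$\lambda g(s)\le\lambda\|s\|^2/4\le d/4$ for $\|s\|\le L$. Hence
Lemma~\ref{l2} and \eqref{E2} show that $A(r)\gg(Lr)^d$. By
\eqref{HLd}, the vector $Y_r$ falls into any cube of side $\delta$
with probability $\ll(\delta/r)^d$. The points of $[-r,r]^d$ within
distance $\delta$ of a proper linear subspace can be covered by
$\ll(r/\delta)^{d-1}$ such cubes. Take independent copies
$Y^{(1)},\ldots,Y^{(d)}$ of $Y_r$, and let $\Omega$ be the event that
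each of them is at distance greater than $\delta$ from the linear
span of the others. It follows that
$$
1-\PP(\Omega)\le K\delta/r
$$
for some $K=K(d)\ge1$.

First consider those $j$ for which $r=2^{j+2}K\delta\le1/L$. Take
copies $Z_1,\ldots,Z_d$ of $Z$, independent of each other and of the
$Y^{(i)}$. Let $U_j$ be the conditional distribution of
$\sum_iZ_iY^{(i)}$ given $\Omega$. By \eqref{vd},
$$
\widehat U_j(t)\ge\E\mathbf 1_\Omega\prod_{i=1}^d
\varphi(\langle t,Y^{(i)}\rangle)\ge\max\{v(t)-2^{-j-2},0\}.
$$
Fix values of the $Y^{(i)}$ for which $\Omega$ occurs, and a cube of
side $\varepsilon$. Suppose that $\sum_iZ_iY^{(i)}$ lies in the cube.
Projecting onto the normal to the span of the $Y^{(l)}$, $l\ne i$, we
see that each $Z_i$ lies in a fixed interval of length
$\sqrt d\,\varepsilon/\delta=\sqrt d\,\tau$. Thus
$Q(U_j,\varepsilon)\ll q^d$ by \eqref{s2}. Moreover, $U_j$ is
concentrated on $[-64d\rho r,64d\rho r]^d$, and
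$\varepsilon\le16\rho r$. By \eqref{two}, \eqref{s1} and \eqref{HLd},
$$
Q(W*U_j,\varepsilon)\ll q^d\,Q(H^\lambda,r)\ll2^{jd}(L\delta q)^d.
$$
As in \eqref{level}, we conclude that
$$
\varepsilon^d\int_{T_j}|\widehat F_a(t)|\,dt
\ll2^{-3dj}\,2^j\,2^{jd}(L\delta q)^d\le2^{-j}(L\delta q)^d.
$$

On the remaining sets $T_j$ we have $v\le4KL\delta$, and therefore
$|\widehat F_a|^{1/2}\le v^d\ll(L\delta)^d$. By \eqref{E1}, the
theorem will follow once we show that
\begin{equation}\label{halfd}
\varepsilon^d\int_{\|t\|\le1/\varepsilon}
|\widehat F_a(t)|^{1/2}\,dt\ll q^d.
\end{equation}

We use the Brascamp--Lieb inequality in Ball's form \cite{B}. It
states that if unit vectors $\theta_k\in\R^d$ and numbers $c_k>0$
satisfy $\sum_kc_k\theta_k\theta_k^{\top}=I_d$, then, for
non-negative integrable functions $\psi_k$,
$$
\int_{\R^d}\prod_k\psi_k(\langle\theta_k,s\rangle)^{c_k}\,ds
\le\prod_k\Big(\int_\R\psi_k(x)\,dx\Big)^{c_k}.
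$$

Let $\mathcal I=\{k:0<\|a_k\|^2\le d/(2L^2)\}$ and
$B=\sum_{k\in\mathcal I}a_ka_k^{\top}$. Since $\sum_k\|a_k\|^2=d$, at
most $2L^2$ non-zero vectors $a_k$ have $k\notin\mathcal I$. Each of
them contributes at most $1/4$ to $\dist(t\cdot a,\Z^n)^2$. Hence
\eqref{lcdd} gives $L^2\le L^2/2+\langle Bt,t\rangle$ for $\|t\|=eL$,
and so
$$
(2e^2)^{-1}I_d\le B\le I_d.
$$
For $k\in\mathcal I$, write $B^{-1/2}a_k=\sqrt{c_k}\,\theta_k$ with
$\|\theta_k\|=1$. Then $\sum_kc_k\theta_k\theta_k^{\top}=I_d$,
$\sum_kc_k=d$ and $c_k\le e^2d/L^2\le1/(4m)$, because $4e^2<30$. Put
$$
\psi_k(x)=\big|\widehat F(\sqrt{c_k}\,x)\big|^{1/(2c_k)}\,
\mathbf 1\{|x|\le1/\varepsilon\}.
$$
Inequality \eqref{one} with $\nu=1/(2c_k)\ge2m$ yields
$$
\varepsilon\int_\R\psi_k(x)\,dx\ll(\sqrt{c_k}+\delta)\sqrt m\,q\ll q,
$$
since $\delta\sqrt m\le L/D\le1$. In \eqref{halfd} we drop the
factors with $k\notin\mathcal I$ and substitute $s=B^{1/2}t$. As
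$\|s\|\le\|t\|$, the left-hand side is at most
$$
\frac{\varepsilon^d}{\sqrt{\det B}}\int_{\R^d}
\prod_{k\in\mathcal I}\psi_k(\langle\theta_k,s\rangle)^{c_k}\,ds
\ll\prod_{k\in\mathcal I}
\Big(\varepsilon\int_\R\psi_k(x)\,dx\Big)^{c_k}\ll q^d.
$$
This proves \eqref{halfd} and the theorem. $\square$

\end{document}
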